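Claude

*Autonomous unpublished manuscript*

*Research Note*

# Learning Time under Potential-Based Shaping Has No Computable Bound

## Abstract

Wiewiora (2003) proved that potential-based shaping has the same effect as initializing Q-values with the potential. Optimistic initial values lead a greedy learner to a goal in polynomial time, while pessimistic ones can take exponential time. He concluded that potentials must be chosen with care.

In this note, we show that no algorithm can supply this care in general, and that the exponential lower bound can be raised past every computable function. We construct one finite deterministic task, with episodes of at most six steps, in which it is undecidable whether a given potential ever leads greedy tabular Q-learning to the goal. Among the potentials that do lead to optimal behavior, the time to the first reward has no computable bound. The construction works for every rational learning rate strictly between zero and one, and its potentials are optimistic at all but two states. The number two is best possible: with at most one pessimistic state, the question is decidable.

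## 1. Shaping and Learning Time

Ng, Harada, and Russell (1999) showed that a designer can add the reward

$$F(s,s')=\gamma\Phi(s')-\Phi(s)$$

to each transition without changing which policies are optimal. Here $\gamma$ is the discount rate and $\Phi$ is any *potential function* on the states. In episodic tasks, $\Phi$ is taken to be zero at terminal states (Grześ, 2017).

Wiewiora (2003, Theorems 1 and 2) compared a Q-learner that starts from a table $Q_0$ and receives $F$ with an unshaped learner that starts from $Q_0(s,a)+\Phi(s)$. After the same experiences, the second table exceeds the first by exactly $\Phi(s)$. The two learners therefore make the same greedy choices. This let him transfer results of Koenig and Simmons (1996) from initialization to shaping. In deterministic tasks, optimistic values find a goal in polynomial time, and values that are too low can need exponential time.

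Later work includes lower bounds for real-time heuristic search (Sturtevant & Bulitko, 2016) and rules for matching a potential to the rewards and initial values (Müller & Kudenko, 2025). These results leave open how slow an ultimately successful potential can be, and whether a designer who knows the task can recognize a potential that never succeeds.

We answer both questions by making the learner simulate a universal machine. The closest results we know concern other learning rules. Online gradient descent can encode polynomial-space computations (Chatziafratis, Roughgarden, & Wang, 2019), and continuous-time replicator dynamics in games is Turing complete (Andrade, Frongillo, & Piliouras, 2022). The use of piecewise-affine maps to simulate machines is older (Koiran, Cosnard, & Garzon, 1994; Siegelmann & Sontag, 1995). The difficulty here is that we cannot design the map. Each step of tabular Q-learning mixes one entry with one other entry, using two fixed positive weights.

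## 2. New Results

A *task* is a finite, deterministic, acyclic MDP with a start state $s_0$ and two terminal states, the *goal* and the *dead end*. Each nonterminal state has an ordered, nonempty list of actions. Entering the goal gives reward 1, and all other rewards are 0. On reaching either terminal state, the learner begins a new episode at $s_0$.

The learner uses Q-learning with a rational learning rate $0<\alpha<1$ and a rational discount rate $0<\gamma\le1$. It starts from the zero table and receives shaping rewards from $\Phi$. It acts greedily, breaking ties in favor of the earlier action. We call $\Phi$ *pessimistic at $s$* if $\Phi(s)<V^*(s)$, where $V^*$ is the optimal value function.

By Wiewiora's theorems, we may study the unshaped learner that starts from $Q(s,a)=\Phi(s)$. All values below belong to that learner. Write

$$\beta=1-\alpha,\qquad \kappa=\alpha\gamma,\qquad V(s)=\max_aQ(s,a),$$

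with $V=0$ at terminal states. An unrewarded move from $s$ to $s'$ makes the update

$$Q(s,a)\leftarrow\beta Q(s,a)+\kappa V(s'). \tag{1}$$

We say that the action *reads* $V(s')$. We need two elementary facts about this update.

**Lemma 1** *Suppose the learner takes an action infinitely often. If the goal is never reached, or if the action leads to a state from which the goal is unreachable, then the action's value tends to zero.*

*Proof*: We use backward induction over the acyclic task. Let the action lead to $s'$. If $s'$ is the dead end, then $V(s')=0$. Otherwise $s'$ is visited infinitely often, and $V(s')$ is the value of the next action to be taken there. Eventually this is always an action that is taken infinitely often, so $V(s')\to0$ by induction. The claim now follows from (1). □

**Lemma 2** *Divide a sequence of unrewarded updates into stretches $k=0,1,\dots$. Suppose an action of $s$ is taken once in each stretch and reads $\beta^ky(k)$ in stretch $k$. Then its value at the start of stretch $k$ is*

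$$\beta^k\Big(\Phi(s)+\frac{\kappa}{\beta}\sum_{j<k}y(j)\Big). \tag{2}$$

*Suppose further that this holds for every action of $s$, with all the numbers $y(k)$ in $[\beta Y,Y]$, where $0<Y<\Phi(s)$. Then, within each stretch, an action already taken has a smaller value than any action not yet taken.*

*Proof*: Formula (2) follows from (1) by induction. An action already taken in stretch $k$ has value at most $\beta^k(\beta\Phi(s)+\kappa(k+1)Y)$. One not yet taken has value at least $\beta^k(\Phi(s)+\kappa kY)$. The difference is $\beta^k(\alpha\Phi(s)-\kappa Y)>0$. □

Formula (2) says that a rescaled Q-value can hold a running sum. We use such sums as the registers of a machine.

**Theorem 1** *For all rational $0<\alpha<1$ and $0<\gamma\le1$, there is a task with episodes of at most six steps, and a computable sequence of integer potentials $\Phi_N$ on it, with the following properties.*

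1. *Each $\Phi_N$ is pessimistic at exactly two states.*
2. *If the $N$th Turing machine halts on empty input, the learner shaped by $\Phi_N$ reaches the goal in all but finitely many episodes.*
3. *Otherwise, that learner never reaches the goal.*

*Proof*: We first express the halting problem as a recurrence. We then define a task, together with a scripted run of it that computes the recurrence. Finally, we show that the greedy learner follows the script, and leaves it for the goal exactly if the machine halts.

**Step 1: A universal recurrence.** We construct a recurrence

$$\xi(t+1)=\xi(t)+b-W\tau(t),\qquad \tau_i(t)=\begin{cases}1&\text{if }\xi_i(t)>0,\\0&\text{otherwise,}\end{cases} \tag{3}$$

in some fixed dimension $n$, with these properties:

- The vector $b$ and matrix $W$ are rational and independent of $N$. The diagonal of $W$ is zero, and its other entries are positive.
- The vector $\xi(0)$ is computable from $N$, and every $\xi_i(t)$ is an odd integer.
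- The coordinates form pairs of *twins* $i\ne i^*$, with $\xi_i(t)=\xi_{i^*}(t)$ for all $t$.
- We have $\tau_1(t)=1$ for some $t$ exactly if machine $N$ halts.

This step is a routine encoding, similar in spirit to the counter language known as the Waterfall Model.

By Minsky (1967), there is a fixed register machine which, from initial contents computable from $N$, halts exactly if Turing machine $N$ halts. Apart from a halt instruction, it has two kinds of instruction. An *increment* adds one to a register $R$ and jumps to an instruction $q_1$. A *test* jumps to $q_0$ if $R$ is zero, and otherwise subtracts one from $R$ and jumps to $q_1$.

Take an integer vector $x$ with a coordinate for each instruction and each register, three more coordinates $q',q'',Z_q$ for each test $q$, and one coordinate $E$. To encode a configuration, set the current instruction to 1, each register to minus its contents, each $Z_q$ to $-1$, and the rest to 0. At each time, all positive coordinates *fire* simultaneously. Each adds to $x$ the vector in this table, where names stand for unit vectors.

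| Coordinate that fires | Vector added |
|---|---|
| increment $q$ on $R$ | $-q-R+q_1$ |
| test $q$ on $R$ | $-q+R+q'$ |
| $q'$ | $-q'+q''+Z_q$ |
| $q''$ | $-q''-Z_q+q_1$ |
| $Z_q$ | $-q_1+q_0$ |
| register $R$ | $-R+E+\sum_pZ_p$ |
| $E$ | $-E-\sum_pZ_p$ |
| halt | $0$ |

An increment takes one step. A test of a nonzero register fires $q$, then $q'$, then $q''$. A test of a zero register fires $\{q\}$, then $\{q',R\}$, then $\{q'',E,Z_q\}$. In each case the result encodes the next configuration. Thus $x(t+1)=x(t)+A\sigma(t)$ simulates the machine, where $A$ is an integer matrix and $\sigma$ indicates the positive coordinates.

Now make four copies of each coordinate $J$, two equal to $2x_J-1$ and two equal to $1-2x_J$. These form $\xi$. Copies of the same sign are twins, and coordinate 1 is a positive copy of the halt coordinate. A positive copy has $\tau_j=\sigma_J$, and a negative copy has $\tau_j=1-\sigma_J$.

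Let $i$ be a copy of $I$, with sign $\pm$. For every $J$, the copies of $J$ other than $i$ include both signs. We can therefore give them positive weights $W_{ij}$ whose totals $W^+_{iJ}$ and $W^-_{iJ}$ over the two signs satisfy $W^-_{iJ}-W^+_{iJ}=\pm2A_{IJ}$. Setting $b_i=\sum_JW^-_{iJ}$ gives (3).

**Step 2: The task and the script.** Let $L$ be a large integer, to be fixed independently of $N$. Put

$$m=n(n+L),\qquad \mu=\beta^L,\qquad \lambda=\beta^{n+L-1}.$$

We assume $\lambda\le\mu\le1/2$. Constants in $O(\cdot)$ depend only on $\alpha,\gamma,n,W,b$.

The nonterminal states are as follows.

| State | Successors, in order of action |
|---|---|
| $s_0$ | $r_1,\dots,r_M$ |
| $r_j$ $(1\le j\le M)$ | the $j$th entry of the schedule below |
| $u_i$ $(1\le i\le n)$ | $p_i,\ g_i$ |
| $p_i$ $(1\le i\le n)$ | $c$ |
| $c$ | $h_1,\dots,h_m$ |
| $d$ | $v$ ("stay"), the goal ("exit") |
| $v,\ g_1$ | $w$ |
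| $w,\ g_2,\dots,g_n,\ h_1,\dots,h_m$ | the dead end |

The *schedule* is an infinite list of states, divided into *rounds* $k=0,1,\dots$. Round $k$ is *active* if $k\equiv2\pmod 3$, and *idle* otherwise. A round consists of blocks $1,\dots,n$, followed by $L$ copies of each $h_\ell$. Let $P_i$ list the states $p_j$ with $j\ne i$ in increasing order. Block $i$ is

$$\begin{aligned}
\text{in an active round:}&\quad u_i,\ [d],\ P_i,\ u_i,\ \text{then } L \text{ copies of } p_i;\\
\text{in an idle round:}&\quad P_i,\ u_i,\ u_i,\ [d],\ \text{then } L \text{ copies of } p_i.
\end{aligned}$$

The entry $[d]$ is present only when $i=1$. The schedule repeats every three rounds, and $M$ is the number of entries in one such *period*. The longest episodes pass through $s_0,r_j,u_i,p_i,c,h_\ell$ and have six steps.

In the *scripted run*, values are updated by (1), but actions are prescribed:

- The states $s_0$ and $c$ take their actions in cyclic order. In particular, successive episodes follow the schedule.
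- The state $d$ always stays.
- The state $u_i$ acts greedily on its first visit in a round, and takes its other action on the second.

Steps 3 to 6 concern this run. Put $e_i(k)=1$ if round $k$ is active and the first visit to $u_i$ in it continues to $p_i$. Otherwise put $e_i(k)=0$.

Each round visits $c$ exactly $m$ times, and we call these visits *slots*. If $e_j(k)=0$, the first $n$ slots of block $j$ are used by the members of $P_j$ and then by $p_j$. If $e_j(k)=1$, then $p_j$ comes first and each member of $P_j$ is delayed by one slot. This delay is how one coordinate of (3) will influence the others.

**Step 3: The values read from $c$.** For $i\ne j$, define

$$\theta_{ij}=\begin{cases}\kappa\beta^{i-j-1}&\text{if }j<i,\\ \kappa\beta^{n+i-j-2}&\text{if }j>i,\end{cases}
\qquad
\omega_{ij}=\begin{cases}W_{ij}+\varepsilon_i&\text{if }j=i^*,\\ W_{ij}&\text{otherwise,}\end{cases}
\qquad
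\delta_{ij}=\frac{\omega_{ij}}{\theta_{ij}},$$

where the numbers $\varepsilon_i$ solve

$$\varepsilon_i=\frac{\kappa\lambda}{\beta}\sum_{j\ne i}\delta_{ji}
=\frac{\kappa\lambda}{\beta}\Big(\sum_{j\ne i}\frac{W_{ji}}{\theta_{ji}}+\frac{\varepsilon_{i^*}}{\theta_{i^*i}}\Big). \tag{4}$$

For each pair of twins, these are two linear equations whose right sides have positive coefficients of size $O(\lambda)$. For large $L$ they have a unique solution, which is rational, positive, and $O(1)$.

Define $D_1\ge\dots\ge D_m=1$ by their gaps. If $\ell$ is the slot used by $p_i$ in block $j\ne i$ when $e_j=0$, set $D_\ell-D_{\ell+1}=\delta_{ij}$. Make all other gaps zero. There are $n(n-1)$ nonzero gaps, so $D_1=O(1)$. Set

$$\Phi(c)=C,\qquad \Phi(h_\ell)=\beta(1-\mu)D_\ell/\kappa,$$

where $C>\beta D_1/\alpha$ will be chosen in Step 6.

Each $h_\ell$ is visited $L+1$ times per round, first from $c$. So action $\ell$ of $c$ reads $\beta^k\mu^k\Phi(h_\ell)$ in round $k$. By (2), its value at the start of that round is

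$$\beta^k\big(C+(1-\mu^k)D_\ell\big). \tag{5}$$

These values are nonincreasing in $\ell$. Once taken, an action has value at most $\beta^{k+1}(C+D_1)<\beta^kC$. Hence the script is greedy at $c$, and (5) is the value read by the visitor in slot $\ell$.

**Step 4: The values read by $u_i$.** Let the two actions of $u_i$ read $\beta^ky_i(k)$ from $p_i$ and $\beta^k\bar g_i(k)$ from $g_i$ in round $k$.

Between the readings in rounds $k$ and $k+1$, the value of $p_i$ is updated $n+L$ times. In order, these updates come from:

1. the visit through $u_i$ in round $k$;
2. the $L$ copies of $p_i$ in block $i$;
3. the blocks $j>i$ of round $k$;
4. the blocks $j<i$ of round $k+1$.

Expand these updates using (1) and (5), and divide by $\beta^{k+1}$. Then $y_i(k+1)$ is $\lambda y_i(k)$ plus a weighted sum of the factors in parentheses in (5). The visit through $u_i$ has weight $\kappa\lambda/\beta$, and the visit in block $j\ne i$ has weight $\theta_{ij}$. The total weight $\Theta_i$ satisfies

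$$\sum_{j<i}\theta_{ij}<\Theta_i\le\frac{\kappa}{\beta(1-\beta)}\le\frac1\beta .$$

When $e_j=1$, the number $D_\ell$ seen by $p_i$ in block $j\neq i$ falls by $\delta_{ij}$. When $e_i=1$, the number seen on the visit through $u_i$ rises by $\sum_{j\ne i}\delta_{ji}$. Using (4), we obtain

$$y_i(k+1)=\lambda y_i(k)+C\Theta_i+B_i+f_i(k)+\rho_i(k),$$

where

$$f_i(k)=\varepsilon_ie_i(k)-\sum_{j>i}\omega_{ij}e_j(k)-\sum_{j<i}\omega_{ij}e_j(k+1).$$

Here $B_i$ is the weighted sum of the $D_\ell$ over the slots used when every $e_j$ is zero. The remainder $\rho_i(k)$ collects the terms containing $\mu^k$ or $\mu^{k+1}$, so $|\rho_i(k)|\le\mu^kD_1/\beta$. Since rounds 0 and 1 are idle, $\rho_i(0)$ is a fixed number, independent of $N$ and $C$.

Define $G_i$ by $(1-\lambda)G_i=C\Theta_i+B_i-b_i/3$, and put $\hat y_i(k)=y_i(k)-G_i$. Then

$$\hat y_i(k+1)=\lambda\hat y_i(k)+b_i/3+f_i(k)+\rho_i(k). \tag{6}$$

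Every slot of round 0 reads $C$, so $y_i(0)=\beta^{i-1}\Phi(p_i)+C\sum_{j<i}\theta_{ij}$. We choose $\Phi(p_i)$ so that

$$\hat y_i(0)=\xi_i(0)-b_i/3-\rho_i(0). \tag{7}$$

Whatever the values of the $e_j(k)$, equations (6) and (7) give

$$|\hat y_i(k)|\le\lambda^k|\xi_i(0)|+O(1). \tag{8}$$

Next set $\Phi(g_i)=G_i$ for $i\ge2$, so that $\bar g_i(k)=G_i$. Also set

$$\Phi(g_1)=G_1+\gamma\mu/\beta,\qquad \Phi(w)=-\mu,\qquad \Phi(v)=\gamma\mu,\qquad \Phi(d)=0.$$

The state $w$ is visited twice in round $k$. Its first visitor reads $-\mu\beta^{2k}$, and its second reads $-\mu\beta^{2k+1}$. The first is $g_1$ if $e_1(k)=0$, and $v$ if $e_1(k)=1$. Let $\beta^k\bar v(k)$ be the value of $v$ at the start of round $k$. By (2),

$$\bar g_1(k)=G_1+\frac{\mu}{\beta}\Big(\gamma-\kappa\sum_{j<k}\beta^{j+e_1(j)}\Big),\qquad
\bar v(k)=\mu\Big(\gamma-\kappa\sum_{j<k}\beta^{j-e_1(j)}\Big). \tag{9}$$

Note that $\kappa\sum_{j\ge0}\beta^j=\gamma$. Thus $0\le\bar g_1(k)-G_1\le\gamma\mu/\beta$ always. If $e_1(j)=0$ for all $j<k$, then $\bar g_1(k)-G_1=\gamma\mu\beta^{k-1}$.

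**Step 5: The script computes the recurrence.** We claim that, for large $L$,

$$e(3t+2)=\tau(t) \tag{10}$$

for all $t$ up to and including the first time that $\tau_1(t)=1$. If there is no such time, the claim is for all $t$.

Assume (10) at all earlier times. Since twins have the same sign, the term $\varepsilon_ie_i$ in $f_i$ is cancelled, after summation, by the extra weight in $\omega_{ii^*}$:

$$\sum_{k=0}^{3t}f_i(k)=\sum_{t'<t}\Big(\varepsilon_i\tau_i(t')-\sum_{j\ne i}\omega_{ij}\tau_j(t')\Big)=-\sum_{t'<t}\big(W\tau(t')\big)_i.$$

Let $S=\sum_{k=0}^{3t+1}\hat y_i(k)$. Summing (6) over $0\le k\le3t$, and using (3) and (7), gives

$$(1-\lambda)S=\xi_i(t)-\lambda\hat y_i(3t+1)+\sum_{k=1}^{3t}\rho_i(k).$$

The last sum is $O(\mu)$. By (3), $|\xi_i(0)|\le|\xi_i(t)|+O(t)$. Since $t\lambda^{3t+1}\le1$, bound (8) gives $|\hat y_i(3t+1)|\le|\xi_i(t)|+O(1)$.

By (2), at the start of round $3t+2$ the first value of $u_i$ minus its second is a positive multiple of

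$$z=\sum_{k=0}^{3t+1}\big(y_i(k)-\bar g_i(k)\big).$$

So far $e_1$ has always been zero, so $z=S+O(\mu)$ by (9). As $|\xi_i(t)|\ge1$, these estimates combine to

$$|(1-\lambda)z-\xi_i(t)|\le O(\mu)\,|\xi_i(t)|.$$

Fix $L$ so large that the factor $O(\mu)$ is less than one. Then $z$ is nonzero and has the sign of $\xi_i(t)$, which proves (10). This choice of $L$ does not depend on $N$ or $C$, so the task is now fixed.

**Step 6: The script is greedy except possibly at $d$.** By (8) and (9), we can compute from $N$ a bound $K$ on all $|y_i(k)-G_i|$ and $|\bar g_i(k)-G_i|$, independent of $C$.

As $C\to\infty$, we have $G_i\to\infty$. We also have $\Phi(p_i)\to\infty$, because $\Theta_i/(1-\lambda)>\sum_{j<i}\theta_{ij}$. Choose an integer $C>\beta D_1/\alpha$ such that, for every $i$,

$$\Phi(p_i)>0,\qquad G_i-K\ge\beta(G_i+K)>0.$$

Set $\Phi(u_i)=G_i+K+1$. Lemma 2, with $Y=G_i+K$, shows that the second choice at $u_i$ in each round is greedy. The first is greedy by definition.

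It remains to treat $s_0$. There is a computable $K'$ such that every state in the schedule has $|V|\le K'(k+1)\beta^k$ throughout round $k$. For $h_\ell$ this is immediate. For $u_i$ and $d$ it follows from (2), since $y_i$, $\bar g_i$, and $\bar v$ are bounded. For $p_i$ it follows from (5) and (8), since the weights in (1) sum to at most one. In the scripted run, none of these values depends on $\Phi(s_0)$ or $\Phi(r_j)$.

Now apply Lemma 2 with periods as the stretches. In period $\nu$, the state $r_j$ reads a number of magnitude at most $3K'(\nu+1)\beta^{3\nu}$. Choose an integer

$$\Delta>\frac{3\kappa K'}{\beta(1-\beta^2)^2}.$$

By (2), the value of $r_j$ at the start of period $\nu$, divided by $\beta^\nu$, differs from $\Phi(r_j)$ by less than $\Delta$. Choose an integer $Y\ge(2M+1)\Delta/\alpha$, and set

$$\Phi(r_j)=Y-2j\Delta,\qquad \Phi(s_0)=Y+1.$$

The numbers read by $s_0$ in period $\nu$ then lie in $\beta^\nu[\beta Y,Y]$ and decrease with $j$. By (2), the values of its actions are in nonincreasing order at the start of every period. By the second part of Lemma 2, its cyclic choices are greedy.

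**Step 7: Reaching the goal.** The exit action has value 0 until it is taken. The learner therefore follows the script until it visits $d$ while the stay action has a negative value, and at that visit it exits. In the scripted run, the stay action has value $\kappa\beta^{k-1}\sum_{j<k}\bar v(j)$ at the start of round $k$.

Suppose machine $N$ does not halt. By (10), $e_1$ is always zero. Then (9) gives $\bar v(k)=\gamma\mu\beta^k>0$, and the learner never exits.

Suppose machine $N$ halts. Then $e_1(j)=1$ for some $j$, and (9) shows that $\bar v(k)$ has a negative limit. The stay action eventually has a negative value, so the learner reaches the goal.

From then on $d$ always exits. Call an action of $s_0$ *good* if its state $r_j$ leads to $d$. Good actions and their states $r_j$ have positive values at the first exit, and these values remain positive. By Lemma 1, any other action of $s_0$ that is taken infinitely often has a value tending to zero. If good actions were taken only finitely often, their values would freeze at positive numbers, contradicting greediness. So some good action is taken infinitely often, and its value tends to $\gamma^2>0$. By Lemma 1 and greediness again, actions that are not good are taken only finitely often.

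All the potentials are rational and computable from $N$. They are positive at every nonterminal state other than $d$ and $w$. Multiply them by a common denominator to obtain $\Phi_N$. This changes no choice before the first reward, and the preceding paragraph still applies afterwards. The positive potentials are now at least $1\ge V^*$. The two remaining states have $\Phi_N(d)=0<1=V^*(d)$ and $\Phi_N(w)<0=V^*(w)$. □

In particular, it is undecidable whether a given potential leads to the goal in this one task. Every route to the goal has three steps, so a learner that eventually always reaches the goal is eventually optimal. The lower bound on learning time follows.

**Theorem 2** *In the task of Theorem 1, let $f:\mathbb N\to\mathbb N$ be any computable function. There are infinitely many integer potentials $\Phi$, each pessimistic at only two states, for which the learner eventually acts optimally but does not reach the goal in its first $f(\max_s|\Phi(s)|)$ episodes.*

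*Proof*: If there were only finitely many, adding a constant to $f$ would remove them all. We could then decide whether machine $N$ halts by simulating $f(\max_s|\Phi_N(s)|)$ episodes. □

These results do not depend on starting from the zero table. For any constant $Q_0$, subtract $Q_0$ from $\Phi_N$ at the nonterminal states.

They also hold with action penalties. Let $\Psi(s)$ be twice the length of the longest path from $s$ to a terminal state. Add $\gamma\Psi(s')-\Psi(s)$ to the task's rewards, and subtract $\Psi$ from $\Phi_N$. Every action now has reward at most $-1$, while the shaped rewards and the pessimistic states are unchanged. Both terminal states may then be viewed as goals. What is undecidable is whether the learner ever finds a cheapest route.

## 3. Shaping with Fewer Pessimistic States

With no pessimistic state, a telescoping argument in the style of Koenig and Simmons (1996) applies to our tasks. The inequalities $Q\ge Q^*\ge0$ hold initially and are preserved by every update. An episode $s_0,s_1,\dots$ that finishes at the dead end changes the sum of all Q-values by

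$$\alpha\sum_t\big(\gamma V(s_{t+1})-V(s_t)\big)\le-\alpha V(s_0)\le-\alpha V^*(s_0),$$

where $V$ is evaluated at the start of the episode. If the goal is reachable, at most $\sum_{s,a}\Phi(s)/(\alpha V^*(s_0))$ episodes therefore precede the first success. In a fixed task, this bound is linear in $\max_s|\Phi(s)|$.

The remaining case is that of one pessimistic state.

**Theorem 3** *There is an algorithm that, given a task, rational $0<\alpha<1$ and $0<\gamma\le1$, and a rational potential that is pessimistic at no more than one state, decides whether the learner ever reaches the goal.*

*Proof*: Call a path *positive* at a given time if all its actions have positive values. We first prove the following claim.

(∗) *Suppose the goal is never reached. If, at some time, a positive path begins at a state that is visited infinitely often, then the last action of that path is taken later.*

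If not, the last action keeps its value. Every other action on the path stays positive, since it reads at least the value of the next one. The first action must then be taken infinitely often. Otherwise its value would freeze at a positive number, while by Lemma 1 the actions chosen over it would tend to zero. So the second state is visited infinitely often. Repeating this argument along the path gives a contradiction.

We may assume the goal is reachable from $s_0$. A nonterminal state that is not pessimistic has $\Phi\ge0$, and has $\Phi>0$ if it can reach the goal. If some path from $s_0$ to the goal is initially positive, (∗) shows that the answer is yes.

Otherwise there is a pessimistic state $w$, with $\Phi(w)\le0$, on every path from $s_0$ to the goal. The states after $w$ keep nonnegative values. Hence the first action of $w$ never falls below $\Phi(w)$, and it is always chosen. If the goal is unreachable through that action, the answer is no. If it is reachable, then infinitely many visits to $w$ force a visit to the goal. Indeed, the action either enters the goal or leads to the start of an initially positive path to the goal, to which (∗) applies.

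Let $T$ be the set of states from which every path to a terminal state contains $w$. If $s_0\in T$, the answer is yes, so suppose $s_0\notin T$. Every nonterminal state outside $T$ has an action leading outside $T$. By backward induction, the value of such an action stays nonnegative, and stays positive if it starts positive.

Now consider a state outside $T$ that can reach $T$. It can reach the goal, so its potential is positive and it always has $V>0$. At such a state, an action with a nonpositive value is never again taken or changed.

Simulate the learner, answering yes if it reaches the goal. Before each episode, test whether there is a positive path from $s_0$ into $T$. If there is none, the preceding paragraph shows that no later episode enters $T$, and we answer no. If the simulation ran forever, (∗) would give infinitely many visits to $T$, and hence to $w$. That would force a visit to the goal, so the simulation ends. □

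The condition $\alpha<1$ in Theorem 1 is also necessary. When $\alpha=1$, every Q-value before the first reward is either zero or of the form $\gamma^j\Phi(s)$, with $j$ less than the number of states. Only finitely many tables can occur. A simulation therefore either reaches the goal or starts two episodes with the same table.

## 4. Conclusion

A potential that preserves the optimal policy, and under which the learner does converge to optimal behavior, can still delay the first reward by more than any computable bound. This happens in one fixed task with six-step episodes. With no pessimistic state, the delay in a fixed task is at most linear in the magnitude of the potential. With one, success remains decidable. With two, deciding success is as hard as the halting problem. Any algorithmic test for usable potentials must therefore settle for sufficient conditions, such as optimism.

Our construction uses greedy choices, restarts, and exact arithmetic, and its potentials are finely tuned. A fixed rate of random exploration would find the goal in our task in bounded expected time. We leave open whether undecidability persists in a single trial without restarts, in tasks where the goal is reachable from every state.
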